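# Algebraic Convergence and Limiting Transient of Optimal Quadratic Regulation for Step-Two Drift-Free Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate of the infinite-horizon optimal regulator of a drift-free system $\dot x=g(x)u$ is studied, for smooth $g$ of full column rank and a positive definite quadratic cost. This is the policy that actor-critic controllers for wheeled mobile robots (WMR) and image-based visual servoing (IBVS) are designed to learn. Convergence fails to be uniformly exponential as soon as the Lie bracket of two input fields leaves the range of $g$ at the target. If such brackets supply all missing directions (step two), the worst-case error near the target lies between two negative powers of $t$. Its exact order is $t^{-2}$ under a nondegeneracy condition that always holds with two or three inputs. Under a further single-frequency condition, the transient itself is found. An unactuated error of size $\epsilon$ is removed on the time scale $\epsilon^{-1/3}$, by an oscillation whose envelope is the Schrödinger–Poisson ground state on a half-line. The constants are computed for the WMR and for the constant-depth IBVS model with a centered square target.

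## I. Introduction

Kinematic models of robots usually have the drift-free form $\dot x=g(x)u$. Actor-critic methods such as [2] regulate a system by learning the policy that minimizes an infinite-horizon cost. In [1], Dani and Bhasin develop such a method for drift-free systems with uncertain $g$, and apply it with quadratic costs to a WMR and to an IBVS model. Their analysis gives convergence to an ultimate bound, whose size depends on the approximation errors. This raises a question about the policy being learned. If the model and the value were known exactly, how fast would the optimal policy reach the target, and what motion would it produce?

When the linearization is stabilizable, the Riccati equation describes the optimal regulator locally, and convergence is exponential [3]. Exponential turnpike estimates are obtained in [4] from a controllable linearization, and in [5] from a steering cost proportional to the distance. These hypotheses fail for nonholonomic systems, which also admit no continuous static stabilizer [6]. Such systems can be steered by sinusoids [7], [8], and fast convergence is achievable. Exponential stabilizers are designed in [9] and hyperexponential ones in [10]. In [11], exponential and inverse optimal designs are given for a nonholonomic vehicle, with the cost derived from the design.

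Less is known when a quadratic cost is prescribed. In [12], [13], finite-horizon predictive control with such a cost is shown not to stabilize the WMR and the nonholonomic integrator. Nonquadratic costs that restore stability are constructed in [13], [14]. These results give no rate for the infinite-horizon quadratic regulator, which does converge. The closest work is [15], which studies the Hamiltonian system of the nonholonomic integrator with unit weights. It describes the stable manifold of a segment of equilibria whose stable eigenvalues vanish at the endpoints, and reports an infinite family of cusps. A uniform rate and a limiting transient are not derived there.

This paper contributes two results for smooth $g$ of full column rank and positive definite quadratic costs. Theorem 1 shows that one bracket outside the range of $g$ at the target rules out a uniform exponential rate, whatever the weights. For step-two systems it gives algebraic upper and lower bounds. Both are $t^{-2}$ if there are at most three inputs, and also for generic weights if there is one unactuated direction.

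Theorem 2 concerns step-two systems under a nondegenerate single-frequency condition. It gives the limiting shape of all optimal trajectories from a small initial error, together with a term of order $\epsilon^{5/3}$ in the value. After scaling, the envelope is independent of the system and the weights. It is the profile known from electron inversion layers in semiconductors [16]–[18].

The first-order term of the value serves only as a tool. It is obtained by frequency-domain duality in the manner of [19], [20]. That term does not depend on how slowly the maneuver is performed, so the rate is decided at the next order.

## II. System Model and Control Objective

### A. System Dynamics

Let $x\in\mathbb R^n$ be the regulation error, so that the target is the origin, and let

$$\dot x=g(x)u,\qquad u\in\mathbb R^m. \tag{1}$$

The parameter $\theta$ of [1] is held at its true value and suppressed. The columns of $g$ are $g_i$, and $[g_i,g_j]=(Dg_j)g_i-(Dg_i)g_j$. The first assumption below is always in force. The second is used only where stated.

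**Assumption 1.** The map $g$ is smooth and $g(0)$ has rank $m$.

**Assumption 2 (step two).** $d:=n-m\ge1$, and the vectors $g_i(0)$ and $[g_i,g_j](0)$ span $\mathbb R^n$.

### B. Controller Objective

For symmetric matrices $Q>0$ and $R>0$, let

$$r=x^TQx+u^TRu,\qquad J=\int_0^\infty r\,dt,\qquad V^*(x_0)=\inf J, \tag{2}$$

where the infimum is over trajectories on $[0,\infty)$ that start at $x_0$. For a fixed, sufficiently small $\epsilon_0>0$, the quantity to be determined is the worst-case error

$$\rho(t)=\sup\{|x(t)|:\ x(\cdot)\text{ is optimal and }V^*(x(0))\le\epsilon_0\}. \tag{3}$$

Tails of optimal trajectories are optimal, so $\rho$ is nonincreasing.

Throughout, $\epsilon>0$ is small and $T=\epsilon^{-1/3}$. The positive constants $c$, $C$, and those in $O(\cdot)$, do not depend on $\epsilon$ or $t$.

Let $B=g(0)R^{-1/2}$. Choose $B_\perp\in\mathbb R^{n\times d}$ with $B^TQB_\perp=0$ and $B_\perp^TQB_\perp=I$. The actuated error $y$ and the unactuated error $z$ are defined by

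$$x=By+B_\perp z,\qquad x^TQx=y^TSy+|z|^2,\qquad S=B^TQB. \tag{4}$$

The brackets enter through the skew bilinear map

$$\Omega(v,w)=-\tfrac12B_\perp^TQ\,[gR^{-1/2}v,\ gR^{-1/2}w](0)\in\mathbb R^d, \tag{5}$$

which is extended bilinearly to $\mathbb C^m$. Thus $\Omega\ne0$ exactly when some $[g_i,g_j](0)$ lies outside the range of $g(0)$.

Near the origin the map $u\mapsto\dot y$ is invertible, and

$$\dot z=G(y,z)\dot y,\qquad u^TRu=\dot y^TM(y,z)\dot y, \tag{6}$$

with $G$, $M$ smooth, $G(0)=0$ and $M(0)=I$. A curve $y(\cdot)$ and one value of $z$ therefore determine a trajectory, called a *lift* of $y$.

**Lemma 1.** *Every trajectory with $J\le2\epsilon_0$ satisfies $|y(t)|^2+|z(t)|\le C\int_t^\infty r$. If $V^*(x_0)\le\epsilon_0$, an optimal trajectory from $x_0$ exists.*

*Proof.* The function $\min\{|x|^2,1\}$ has derivative bounded in modulus by $C|x||u|\le Cr$. Its lower limit at infinity is zero because $x\in L^2$. Hence $|x(t)|^2\le C\int_t^\infty r$ for small $\epsilon_0$. Then (6) applies and gives $|\dot z|\le C|x||\dot y|\le Cr$, which yields the bound on $z$.

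A minimizing sequence has a subsequence whose controls converge weakly in $L^2$ and whose states converge locally uniformly. The limit solves (1), and it is optimal by lower semicontinuity. ∎

## III. Analysis of the Optimal Cost in the Frequency Domain

### A. Expansion of the Dynamics and the Cost

For a curve $y$ on an interval, define

$$\mathcal E(y)=\int\big(y^TSy+|\dot y|^2\big)dt,\qquad \mathcal A(y)=\int\Omega(y,\dot y)\,dt .$$

An arc of (1) is called *$\epsilon$-small* if $\sup(|y|^2+|z|)+\int r=O(\epsilon)$ on it. By Lemma 1, trajectories with $J=O(\epsilon)$ are $\epsilon$-small.

**Lemma 2.** *(a) There are a function $\tilde z=z+O(|x||y|)$ of the state and homogeneous cubic polynomials $P_1,P_2$ in $(y,\dot y)$, of degree at most two in $\dot y$, such that on every $\epsilon$-small arc over $[t_0,t_1]$, $t_1\le\infty$,*

$$\tilde z(t_0)-\tilde z(t_1)=\mathcal A(y)+\mathcal P_1(y)+O(\epsilon^2), \tag{7}$$

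$$\int r=\mathcal E(y)+\int|z|^2+\mathcal P_2(y)+O(\epsilon^2). \tag{8}$$

*Here $\mathcal P_i(y)=\int P_i(y,\dot y)\,dt=O(\epsilon\|y\|_\infty)$.*

*(b) Let $\mathcal E(y)=O(\epsilon)$ on an interval of length between $1$ and $O(T)$, and prescribe $z=O(\epsilon)$ at one endpoint. Then the lift exists, is $\epsilon$-small, and has $\int|z|^2=O(\epsilon^{5/3})$.*

*Proof.* (a) With multilinear maps $G_j$, Taylor's formula gives

$$G(y,z)w=G_1(y,w)+G_2(z,w)+G_3(y,y,w)+O\big((|y|^2+|z|)|x||w|\big).$$

Modulo the range of $g(0)$, the bracket at $0$ of two fields tangent to the range of $g$ depends only on their values at $0$. Computing it with the fields $(v,Gv)$ and $(w,Gw)$ gives $G_1(v,w)-G_1(w,v)=-2\Omega(v,w)$.

Set $\tilde z=z-\frac12G_1(y,y)-G_2(z,y)$. Then

$$\dot{\tilde z}=-\Omega(y,\dot y)+G_3(y,y,\dot y)-G_2(G_1(y,\dot y),y)+O\big((|y|^2+|z|)\,r\big),$$

which integrates to (7). Expanding $M$ to first order in $y$ gives (8), with a remainder of the same form.

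(b) Here $\|y\|_\infty^2=O(\epsilon)$, $\int|y||\dot y|=O(\epsilon)$ and $\int|\dot y|=O(\epsilon^{1/3})$. Gronwall's inequality applied to $|\dot z|\le C(|y|+|z|)|\dot y|$ gives $z=O(\epsilon)$. The remaining claims follow. ∎

### B. Multipliers and Contact Order

In the rest of this section $\Omega\ne0$. For $\lambda\in\mathbb R^d$, define the skew matrix $\Omega_\lambda$ by $v^T\Omega_\lambda w=\lambda^T\Omega(v,w)$. Let

$$W(\omega)=(S+\omega^2I)^{1/2},\qquad \Pi_\lambda(\omega)=W(\omega)^2-i\omega\Omega_\lambda .$$

The least eigenvalue of the Hermitian matrix $W^{-1}\Pi_\lambda W^{-1}$ is

$$\mu_\lambda(\omega)=1-|\omega|\,\|W(\omega)^{-1}\Omega_\lambda W(\omega)^{-1}\|. \tag{9}$$

For $y\in H^1(\mathbb R)$ with unitary Fourier transform $\hat y$, Plancherel's identity gives

$$\mathcal D_\lambda(y):=\mathcal E(y)-\lambda^T\mathcal A(y)=\int\hat y^*\Pi_\lambda\hat y\,d\omega\ \ge\int\mu_\lambda|W\hat y|^2d\omega. \tag{10}$$

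Consider a trajectory with $J=O(\epsilon)$ and $x(0)=O(\epsilon)$. Extend $y$ to $t<0$ by $\max\{1+t,0\}\,y(0)$. This changes the functionals by $O(\epsilon^2)$. For bounded $\lambda$, (7) and (8) then give

$$J-\lambda^Tz(0)=\mathcal D_\lambda(y)+\int_0^\infty|z|^2+\mathcal P_2(y)-\lambda^T\mathcal P_1(y)+O(\epsilon^2). \tag{11}$$

Define

$$K=\{\lambda:\ \mu_\lambda(\omega)\ge0\text{ for all }\omega\},\qquad N(z)=\sup_{\lambda\in K}\lambda^Tz. \tag{12}$$

The set $K$ is a closed, convex, symmetric neighborhood of $0$. Taking $\omega=1$ in (9) shows that $\Omega_\lambda$ is bounded on $K$. Hence there is a compact set $\mathcal I\subset\mathbb R\setminus\{0\}$ outside which $\mu_\lambda>1/2$ for all $\lambda\in K$. Under Assumption 2 the map $\lambda\mapsto\Omega_\lambda$ is injective, so $K$ is compact and $N$ is a norm.

The *contact order* $k$ is the least positive integer for which there is a constant $C$ with

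$$\operatorname{meas}\{\omega:\mu_\lambda(\omega)\le h\}\le Ch^{1/(2k)}\quad\text{for all }\lambda\in K,\ 0<h\le\tfrac12. \tag{13}$$

Put $\gamma=1/(4k-1)$.

**Lemma 3.** *The contact order exists and $k\le m/2$. In particular, $k=1$ if $m\le3$.*

*Proof.* Since $\Pi_\lambda(-\omega)=\Pi_\lambda(\omega)^T$, one has $\det\Pi_\lambda(\omega)=\Delta_\lambda(\omega^2)$. Here $\Delta_\lambda$ is a real monic polynomial of degree $m$ with $\Delta_\lambda(0)>0$. For $\lambda\in K$, the eigenvalues of $W^{-1}\Pi_\lambda W^{-1}$ lie in $[0,2]$. Hence $\mu_\lambda(\omega)\ge c\Delta_\lambda(\omega^2)$ on $\mathcal I$.

If $m$ is odd, $\Delta_\lambda$ has a negative root, whose linear factor is bounded below on $\mathcal I$. Discard that root, so that $m'=2\lfloor m/2\rfloor$ roots remain. Then $\mu_\lambda(\omega)\le h$ forces $\omega^2$ to lie within $Ch^{1/m'}$ of one of them. ∎

The next lemma shows that a curve with small $\mathcal D_\lambda$ must have small amplitude.

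**Lemma 4.** *For $\lambda\in K$, $y\in H^1(\mathbb R)$ and $0<h\le1$,*

$$\|y\|_\infty^2\le Ch^{1/(2k)}\big(\mathcal E(y)+h^{-1}\mathcal D_\lambda(y)\big). \tag{14}$$

*If $\mathcal E(y)=O(\epsilon)$ and $\mathcal D_\lambda(y)=O(\epsilon^{5/3}+\epsilon\|y\|_\infty)$, then $\|y\|_\infty^2=O(\epsilon^{1+\gamma})$. Both bounds are uniform in $\lambda$.*

*Proof.* Fourier inversion, the Cauchy–Schwarz inequality and (10) give

$$\|y\|_\infty^2\le\big(\mathcal D_\lambda(y)+h\mathcal E(y)\big)\int\frac{\|W^{-1}\|^2}{\mu_\lambda+h}\,d\omega .$$

The set $\{\mu_\lambda>1/2\}$ contributes $O(1)$ to the integral. By (13) and a dyadic decomposition, the rest contributes at most $C\sum_{j\ge0}(2^jh)^{1/(2k)-1}$. This proves (14).

Now take $h=\epsilon^{2k\gamma}$. Since $2k\gamma=(1+\gamma)/2\le2/3$, (14) becomes

$$\|y\|_\infty^2\le C\epsilon^{1+\gamma}+C\epsilon^{(1+\gamma)/2}\|y\|_\infty,$$

and the second claim follows. ∎

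### C. Steering by Slow Oscillations

A *mode* is a pair $(\omega,v)$ with $\omega>0$, $v\in\mathbb C^m$ and $|W(\omega)v|=1$. Its *direction* is $\zeta(\omega,v)=i\omega\Omega(\bar v,v)\in\mathbb R^d$, so that

$$1-\lambda^T\zeta(\omega,v)=v^*\Pi_\lambda(\omega)v .$$

For $\lambda\in K$, the mode is *critical* if this number is zero, or equivalently if $\Pi_\lambda(\omega)v=0$.

Fix a real $\psi\in C_c^\infty(0,1)$ with $\|\psi\|_2=1$. For $0\le\alpha\le\epsilon$ and a mode with $\omega\in\mathcal I$, consider

$$y(t)=\sqrt{2\alpha/T}\;\psi(t/T)\operatorname{Re}(ve^{i\omega t}),\qquad0\le t\le T. \tag{15}$$

By skew symmetry, $\Omega(y,\dot y)=(\alpha/T)\psi(t/T)^2\zeta(\omega,v)$. In $\mathcal E(y)$, the terms of frequency $2\omega$ can be integrated by parts twice. Hence, uniformly in the mode,

$$\mathcal A(y)=\alpha\zeta(\omega,v),\qquad\mathcal E(y)=\alpha+O(\epsilon^{5/3}),\qquad\|y\|_\infty=O(\epsilon^{2/3}). \tag{16}$$

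**Lemma 5.** *Under Assumption 2, $V^*(x)\le N(z)+C(|y|^2+|z|^{5/3})$ near the origin.*

*Proof.* Moving $y$ linearly to zero in unit time costs $O(|x|^2)$ and changes $z$ by $O(|x|^2)$. It therefore suffices to treat $y=0$. Put $\epsilon=N(z)$.

The directions of all modes, together with $0$, form a compact set, because they tend to zero as $\omega\to0$ or $\omega\to\infty$. The polar of this set is $K$. By the bipolar theorem, its convex hull is the unit ball of $N$. Carathéodory's theorem gives

$$z=\sum_{j=1}^{d+1}\alpha_j\zeta(\omega_j,v_j),\qquad\alpha_j\ge0,\qquad\sum_j\alpha_j\le\epsilon. \tag{17}$$

Pair (17) with a $\lambda\in K$ that attains $N(z)$. It follows that $\sum_j\alpha_j=\epsilon$ and that every mode with $\alpha_j>0$ is critical. In particular, those frequencies lie in $\mathcal I$.

Run the corresponding curves (15) one after another. By Lemma 2 and (16), the lift costs $\epsilon+O(\epsilon^{5/3})$ and ends at a point with $y=0$ and $z=O(\epsilon^{5/3})$. Repeat the construction from there. The errors at least halve at each stage, so all later stages together cost $O(\epsilon^{5/3})$. ∎

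Under Assumption 2, the initial states in (3) therefore fill a neighborhood of the target.

### D. The Single-Frequency Condition

The following condition on a vector $\zeta$ with $N(\zeta)=1$ is needed only for Theorem 2.

**Assumption 3.** The contact order is $k=1$. The norm $N$ is differentiable at $\zeta$, with gradient $\lambda$. All modes that are critical for $\lambda$ have one common frequency $\omega_0$ and have direction $\zeta$.

In this case $\lambda\in K$ and $\lambda^T\zeta=1$. By Rellich's theorem [22, Ch. II, §6], a Hermitian matrix that depends analytically on one real variable has analytic eigenvalues and analytic orthonormal eigenvectors. Thus $\mu_\lambda$ is the minimum of finitely many nonnegative analytic functions, and

$$\mu_\lambda(\omega_0+\nu)=\kappa\nu^2+O(|\nu|^3). \tag{18}$$

Condition (13) with $k=1$ forces $\kappa>0$.

**Lemma 6.** *Let Assumption 2 hold.*

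*(a) If $m\le3$, Assumption 3 holds wherever $N$ is differentiable, and hence for almost every $\zeta$.*

*(b) If $d=1$, then for each $R$, Assumption 3 holds for both choices of $\zeta$ on an open dense set of weights $Q$.*

*Proof.* For $\lambda\in K$, the positive roots of $\Delta_\lambda$ have even multiplicity.

(a) Lemma 3 gives $k=1$, and $\Delta_\lambda$ has at most one positive root. A nonzero real skew matrix of size at most three has simple eigenvalues, so the critical mode is unique up to phase. By (17), its direction is $\zeta$.

(b) Now $K=[-\lambda,\lambda]$, and $\mu_{\lambda'}\ge\mu_\lambda$ for all $\lambda'\in K$. It suffices that $\Delta_\lambda$ have exactly one positive root and that this root be double. This condition is open, because $\lambda$ and the roots depend continuously on $Q$, and a positive root always exists.

For density, take a critical mode $(\omega_0,v)$. Let $P$ be the real orthogonal projector whose kernel is the plane $U$ spanned by $v$ and $\bar v$. Change $Q$ so that, in (4), $S$ becomes $S+\delta P$ with $\delta>0$. The matrix $\Pi_\lambda+\delta P$ is positive semidefinite at all frequencies and singular at $\omega_0$, so $K$ is unchanged.

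The compression of $\Pi_\lambda$ to $U$ has positive trace and determinant $(\omega^2-\omega_0^2)^2$. For $\omega$ in a compact subset of $(0,\infty)$ and $w_U=w-Pw$, it follows that

$$c(\omega-\omega_0)^2|w_U|^2\le w_U^*\Pi_\lambda w_U\le2w^*\Pi_\lambda w+C|Pw|^2 .$$

Hence $\Pi_\lambda+\delta P\ge c_\delta(\omega-\omega_0)^2I$ there. Its kernel at $\omega_0$ lies in $U$ and is one-dimensional. Its determinant therefore has the required double root and no other positive root. ∎

### E. The Envelope Problem

For real $\psi\in H_0^1(0,\infty)$ with $\|\psi\|_2=1$, let $F_\psi(s)=\int_s^\infty\psi^2$, and define

$$E_*=\inf_\psi\int_0^\infty\big(\psi'^2+F_\psi^2\big)ds. \tag{19}$$

This is the known Schrödinger–Poisson problem on a half-line [17], [18]. The facts needed here are proved for completeness.

**Lemma 7.** *Problem (19) has a unique nonnegative minimizer $\psi_*$, and $\psi_*>0$ on $(0,\infty)$. The infimum is unchanged if $\psi$ is restricted to $C_c^\infty(0,\infty)$.*

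*Proof.* A minimizing sequence can be taken nonnegative, and it is bounded in $H^1$. It loses no mass at infinity, since $sF_\psi(s)^2\le\int F_\psi^2$. A minimizer therefore exists by lower semicontinuity.

For two nonnegative minimizers, put $\psi=((\psi_1^2+\psi_2^2)/2)^{1/2}$. Then $\psi'^2\le(\psi_1'^2+\psi_2'^2)/2$ and $F_\psi=(F_{\psi_1}+F_{\psi_2})/2$. Strict convexity in $F$ gives $\psi_1=\psi_2$.

With $F_*=F_{\psi_*}$, $\Phi(s)=\int_0^sF_*$ and a multiplier $\Lambda$, the Euler–Lagrange equation is

$$-\psi_*''+2\Phi\psi_*=\Lambda\psi_*,\qquad-\Phi''=\psi_*^2. \tag{20}$$

An interior zero of $\psi_*\ge0$ would also be a zero of $\psi_*'$, and (20) would then force $\psi_*\equiv0$. The last claim follows by cutting $\psi_*$ off at infinity, which decreases $F$, then approximating in $H_0^1$ of a bounded interval and normalizing. ∎

**Remark 1.** One has $1.88<E_*<1.93$. The Fang–Howard function [16], $\psi^2=b^3s^2e^{-bs}/2$, has energy $b^2/4+33/(16b)$, and $b=1.6$ gives the upper bound.

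For the lower bound, regard $\chi=\psi_*^2$ as a function of $\xi=1-F_*$. Then $\chi\in H_0^1(0,1)$ and $E_*=\int_0^1\big(\chi'^2/4+(1-\xi)^2/\chi\big)d\xi$. Use $(1-\xi)^2/\chi\ge2(1-\xi)\sqrt h-h\chi$ with $h=b^2\xi^{-5/4}$. Integrating $h\chi$ by parts with the mean-zero primitive of $h$ and completing the square gives $E_*\ge128b/33-32b^4/9$. Take $b=0.65$.

## IV. Stability Analysis

**Theorem 1.** *Let Assumption 1 hold and let $\epsilon_0$ be sufficiently small. The following bounds hold for all large $t$.*

*(a) If the range of $g$ is involutive near the origin, then $\rho(t)\le Ce^{-ct}$.*

*(b) If some $[g_i,g_j](0)$ lies outside the range of $g(0)$, then $\rho(t)\ge c\,t^{-(3k-1)}$.*

*(c) If Assumption 2 holds, then $\rho(t)\le C\,t^{-2k/(2k-1)}$.*

*In particular, if Assumption 2 holds and $k=1$, then*

$$c\,t^{-2}\le\rho(t)\le C\,t^{-2}. \tag{21}$$

*This covers all step-two systems with $m\le3$, and those with $n=m+1$ for an open dense set of weights $Q$.*

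*Proof.* (a) By Lemma 1, the trajectories in (3) stay in one Frobenius chart and tend to the origin. They therefore lie in the local leaf through the origin, which is a graph over $y$. On that leaf, moving $y$ linearly to zero reaches the target, so $V^*\le C|x|^2\le Cr$. Along an optimal trajectory, $\frac{d}{dt}V^*=-r\le-cV^*$. Lemma 1 now gives the claim.

(b) Choose $\lambda$ with $\Omega_\lambda\ne0$, scaled so that $\min_\omega\mu_\lambda=0$. Take a critical mode, with direction $\zeta$. Lift the curve (15), with $\alpha=\epsilon$, backward from the origin. By Lemma 2 and (16), it starts at a point $x_0=B_\perp z_0$ with

$$z_0=\epsilon\zeta+O(\epsilon^{5/3}),\qquad V^*(x_0)\le\lambda^Tz_0+O(\epsilon^{5/3}).$$

For an optimal trajectory from $x_0$, (11) gives

$$\mathcal D_\lambda(y)+\int_0^\infty|z|^2=O(\epsilon^{5/3}+\epsilon\|y\|_\infty).$$

Both terms on the left are nonnegative, so Lemmas 1 and 4 yield

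$$\|x\|_\infty^2=O(\epsilon^{1+\gamma}),\qquad\int_0^\infty|z|^2=O(\epsilon^{(3+\gamma)/2}). \tag{22}$$

From $|\dot z|\le C|x||\dot y|$ and the Cauchy–Schwarz inequality,

$$|z(t_2)-z(t_1)|\le C\sqrt{\epsilon(t_2-t_1)}\ \sup_{[t_1,t_2]}|x|. \tag{23}$$

The first bound in (22), used in (23), shows that $|z(t_1)|\ge|z_0|/2$ at $t_1=c\epsilon^{-\gamma}$ if $c$ is small. The second bound gives a time $t_2>t_1$ with $t_2-t_1\le C\epsilon^{-(1-\gamma)/2}$ and $|z(t_2)|\le|z_0|/4$. Applying (23) on $[t_1,t_2]$ and using the monotonicity of $\rho$,

$$\rho(t_1)\ge\sup_{[t_1,t_2]}|x|\ge c\,\epsilon^{(3-\gamma)/4}.$$

Since $(3-\gamma)/(4\gamma)=3k-1$, this proves (b).

(c) Take any optimal trajectory with $J\le\epsilon\le\epsilon_0$. It is split as in the IMS localization formula [21]. With $\vartheta(t)=\frac\pi2\min\{t/T,1\}$, let

$$y_1=y\cos\vartheta,\qquad y_2=y\sin\vartheta,$$

and extend $y_2$ by zero to $t<0$. Direct computation gives

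$$\mathcal A(y_1)+\mathcal A(y_2)=\mathcal A(y),\qquad\mathcal E(y_1)+\mathcal E(y_2)=\mathcal E(y)+\int\dot\vartheta^2|y|^2,$$

and the last integral is $O(\epsilon^{5/3})$.

Moreover, $|y-y_1|\le|y_2|$ and $|\dot y-\dot y_1|\le C(|y|+|\dot y|)\sin\vartheta$. Every monomial of $P_i$ contains an undifferentiated factor, so

$$|P_i(y,\dot y)-P_i(y_1,\dot y_1)|\le C|y_2|\,(|y|^2+|\dot y|^2).$$

Lift $y_1$ over $[0,T]$ from $x(0)$. Let $J_1$ be the cost of the lift and $B_\perp z_1$ its endpoint. Put $e=\epsilon^{5/3}+\epsilon\|y_2\|_\infty$. Subtracting (7) and (8) for the lift from those for the optimal trajectory gives

$$z_1=\mathcal A(y_2)+O(e),\qquad J-J_1=\mathcal E(y_2)+\int_0^\infty|z|^2+O(e).$$

Optimality and Lemma 5 imply $J-J_1\le V^*(B_\perp z_1)\le N(\mathcal A(y_2))+O(e)$. For a $\lambda\in K$ that attains $N(\mathcal A(y_2))$, this reads

$$\mathcal D_\lambda(y_2)+\int_0^\infty|z|^2=O(e).$$

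Lemma 4 applied to $y_2$ now gives

$$\sup_{t\ge T}|y(t)|^2=O(\epsilon^{1+\gamma}),\qquad\int_0^\infty|z|^2=O(\epsilon^{(3+\gamma)/2}). \tag{24}$$

For any $L>0$, the interval $[T,\,T+L\epsilon^{-(1-\gamma)/2}]$ therefore contains a time at which $|z|\le C\epsilon/\sqrt L$. By Lemma 5, $V^*\le\epsilon/2$ at that time, provided that $L$ is large and $\epsilon_0$ is small.

Note that $T\le\epsilon^{-(1-\gamma)/2}$. Summing the halving times over the levels $\epsilon_0,\epsilon_0/2,\dots$ shows that every trajectory in (3) has $V^*\le\epsilon$ after a time $C\epsilon^{-(1-\gamma)/2}$. After a further time $T$, (24) and Lemma 1 give $|x|\le C\epsilon^{(1+\gamma)/2}$. Since $(1+\gamma)/(1-\gamma)=2k/(2k-1)$, this proves (c). The final statement follows from Lemmas 3 and 6. ∎

**Remark 2.** On an open set where $g$ has rank $m$, parts (a) and (b) show that $\rho$ decays exponentially for every target if and only if the system is holonomic there. The bounds concern the worst case. An individual trajectory may still decay exponentially, at a rate that depends on its initial state.

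The next theorem describes the slow trajectories.

**Theorem 2.** *Let Assumptions 1–3 hold. Consider initial states with $z(0)=z_0=\epsilon\zeta$ and $y(0)=O(\epsilon)$, and put*

$$\tau=\left(\frac{\kappa N(z_0)}{|z_0|^2}\right)^{1/3}.$$

*As $\epsilon\to0$,*

$$V^*(x(0))=N(z_0)+\big(E_*+o(1)\big)\big(\kappa N(z_0)|z_0|^4\big)^{1/3}. \tag{25}$$

*Every optimal trajectory satisfies*

$$z(t)=F_*(t/\tau)\,z_0+o(\epsilon), \tag{26}$$

$$y(t)=\sqrt{2\epsilon/\tau}\ \psi_*(t/\tau)\operatorname{Re}(ve^{i\omega_0t})+o(\epsilon^{2/3}), \tag{27}$$

*for a critical mode $(\omega_0,v)$ that may depend on the trajectory. The errors are uniform in $t\ge0$ and in the choice of optimal trajectory.*

*Proof.* For $\psi$ as in (19), let

$$\mathcal F(\psi)=\int_0^\infty\big(\kappa\psi'^2+|\zeta|^2F_\psi^2\big)ds .$$

By scaling and Lemma 7, $\min\mathcal F=E_*\kappa^{1/3}|\zeta|^{4/3}$. The nonnegative minimizer is $\tau_0^{-1/2}\psi_*(s/\tau_0)$, where $\tau_0=(\kappa/|\zeta|^2)^{1/3}=\tau/T$. Thus (25) states that $(V^*-\epsilon)/\epsilon^{5/3}\to\min\mathcal F$.

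*Step 1: upper bound.* First move $y$ to zero. This costs $O(\epsilon^2)$ and changes $z$ by $O(\epsilon^2)$.

By Rellich's theorem and (18), there is an analytic vector $v(\nu)$ such that, at the frequency $\omega_0+\nu$,

$$|Wv(\nu)|=1,\qquad\Pi_\lambda v(\nu)=\big(\kappa\nu^2+O(|\nu|^3)\big)W^2v(\nu).$$

Let $w(\nu)=v_0+\nu v_1$ be its first-order Taylor polynomial. Both $w(\nu)-v(\nu)$ and $\Pi_\lambda v(\nu)$ are $O(\nu^2)$. Hence

$$w(\nu)^*\Pi_\lambda(\omega_0+\nu)w(\nu)=\kappa\nu^2+O(|\nu|^3+\nu^4). \tag{28}$$

This holds for all real $\nu$, because the left side is a polynomial of degree at most four.

Fix a real $\psi\in C_c^\infty(0,\infty)$ with $\|\psi\|_2=1$. Put $\alpha=\epsilon-\epsilon^{4/3}$ and lift the curve

$$y(t)=\sqrt{2\alpha/T}\operatorname{Re}\big(f(t/T)e^{i\omega_0t}\big),\qquad f=\psi v_0-iT^{-1}\psi'v_1,$$

up to the end of its support. Its envelope has transform $\hat f(\sigma)=\hat\psi(\sigma)w(\sigma/T)$.

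In $\mathcal A$, $\mathcal D_\lambda$ and $\mathcal P_i$, every term with a nonzero carrier frequency contributes $O(\epsilon^2)$, by repeated integration by parts. All cubic terms are of this kind, so $\mathcal P_i(y)=O(\epsilon^2)$. Plancherel's identity and (28) give

$$\mathcal D_\lambda(y)=\epsilon^{5/3}\kappa\|\psi'\|_2^2+O(\epsilon^2),\qquad\mathcal A(y)=\alpha\int|\hat\psi(\sigma)|^2p(\sigma/T)\,d\sigma+O(\epsilon^2),$$

where $p(\nu)=i(\omega_0+\nu)\,\Omega(\overline{w(\nu)},w(\nu))$ is a polynomial with $p(0)=\zeta$. Since $|\hat\psi|^2$ is even, the linear term of $p$ drops out. Hence $\mathcal A(y)=\alpha\zeta+O(\epsilon^{5/3})$.

By (7), the lift ends at $y=0$ and $z_1=\epsilon^{4/3}(\zeta+O(\epsilon^{1/3}))$. Homogeneity of $N$ and its differentiability at $\zeta$ give $N(z_1)=\lambda^Tz_1+o(\epsilon^{5/3})$. By Lemma 5, the remaining cost is at most $\lambda^Tz_1+o(\epsilon^{5/3})$.

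Applied on $[0,Ts]$, (7) also gives $z(Ts)/\epsilon\to F_\psi(s)\zeta$ uniformly along the lift. By (7) and (8), the lift therefore costs

$$\epsilon-\lambda^Tz_1+\epsilon^{5/3}\big(\mathcal F(\psi)+o(1)\big).$$

Adding the two costs and taking the infimum over $\psi$,

$$\limsup_{\epsilon\to0}\ (V^*-\epsilon)/\epsilon^{5/3}\le\min\mathcal F. \tag{29}$$

*Step 2: the envelope of an optimal trajectory.* Take any sequence $\epsilon\to0$ and any corresponding optimal trajectories, with $y$ extended as in (11). By (11), (29) and Lemma 4,

$$\|y\|_\infty=O(\epsilon^{2/3}),\qquad\mathcal D_\lambda(y)+\int_0^\infty|z|^2=O(\epsilon^{5/3}).$$

Write $y=y_b+y_r$, where $\hat y_b$ is the restriction of $\hat y$ to the band $\big||\omega|-\omega_0\big|<\omega_0/4$. Off this band $\mu_\lambda\ge c$, so $\|y_r\|_{H^1}=O(\epsilon^{5/6})$.

No three frequencies in the band sum to zero, and therefore $\mathcal P_i(y_b)=0$. Each $\mathcal P_i$ comes from a bounded trilinear form on $H^1(\mathbb R)$. Hence $\mathcal P_i(y)=O(\epsilon^{11/6})=o(\epsilon^{5/3})$.

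Define $f$, with $\hat f$ supported in $|\sigma|\le\omega_0T/4$, and $Z$ by

$$y_b(t)=\sqrt{2\epsilon/T}\operatorname{Re}\big(f(t/T)e^{i\omega_0t}\big),\qquad Z(s)=z(Ts)/\epsilon .$$

With $\omega=\omega_0+\sigma/T$, (10) and (11) give

$$\frac{V^*-\epsilon}{\epsilon^{5/3}}\ge\int T^2\mu_\lambda(\omega)\,|W(\omega)\hat f(\sigma)|^2d\sigma+\int_0^\infty|Z|^2ds+o(1). \tag{30}$$

On the band, $T^2\mu_\lambda(\omega)\ge c\sigma^2$, so $\|f'\|_2=O(1)$. By (8), $\mathcal E(y_b)\le\mathcal E(y)\le\epsilon+o(\epsilon)$. With $W_0=W(\omega_0)$, this gives

$$\|W_0f\|_2^2\le1+o(1). \tag{31}$$

Along a subsequence, $f\to f_\infty$ weakly in $H^1(\mathbb R)$ and locally uniformly.

*Step 3: constraints on the limit.* One has $\int\hat f^*\Pi_\lambda(\omega)\hat f\,d\sigma\le\mathcal D_\lambda(y)/\epsilon\to0$. Replacing $\omega$ by $\omega_0$ changes this integral by $O(1/T)$. Hence $f_\infty$ takes its values in $\ker\Pi_\lambda(\omega_0)$.

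For $t<-1$, $y_b=-y_r$, and so

$$\int_{s<-1/T}2\big|\operatorname{Re}(f(s)e^{i\omega_0Ts})\big|^2ds\le\|y_r\|_2^2/\epsilon\to0 .$$

On a compact subinterval of $(-\infty,0)$, the same integral converges to $\int|f_\infty|^2$ by the Riemann–Lebesgue lemma. Thus $f_\infty=0$ for $s\le0$, and $\psi:=|W_0f_\infty|$ belongs to $H_0^1(0,\infty)$.

Next apply (7) on $[0,Ts]$. After division by $\epsilon$, the contributions of $y_r$, $f'$, $\mathcal P_1$ and $\tilde z-z$ are all $O(\epsilon^{1/3})$. Therefore, uniformly in $s\ge0$,

$$Z(s)=\zeta-\int_0^si\omega_0\,\Omega(\bar f,f)+O(\epsilon^{1/3}). \tag{32}$$

By Assumption 3, $i\omega_0\Omega(\bar f_\infty,f_\infty)=\psi^2\zeta$. Hence $Z(s)\to(1-\int_0^s\psi^2)\zeta$. This limit is square integrable by (29), (30) and Fatou's lemma, which forces $\|\psi\|_2=1$.

Together with (31), this shows that $f\to f_\infty$ strongly in $L^2$. The $H^1$ bound then makes the convergence uniform on $\mathbb R$. By (32), $Z\to F_\psi\zeta$ uniformly on $[0,\infty)$.

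*Step 4: identification of the limit.* By (18), $T^2\mu_\lambda(\omega)\to\kappa\sigma^2$ uniformly for bounded $\sigma$. Restrict the first integral in (30) to $|\sigma|\le L$, pass to the limit, and let $L\to\infty$. This gives

$$\liminf\frac{V^*-\epsilon}{\epsilon^{5/3}}\ge\int_0^\infty\big(\kappa|W_0f_\infty'|^2+|\zeta|^2F_\psi^2\big)ds\ge\mathcal F(\psi)\ge\min\mathcal F .$$

By (29), equality holds throughout. Thus $\psi(s)=\tau_0^{-1/2}\psi_*(s/\tau_0)$, which is positive for $s>0$.

Write $f_\infty=\psi v$ with $|W_0v|=1$. Then $|W_0f_\infty'|^2=\psi'^2+\psi^2|W_0v'|^2$, so equality also forces $v$ to be constant. Since $\|y_r\|_\infty=O(\epsilon^{5/6})$, (25)–(27) hold along the subsequence. The original sequence was arbitrary, and the theorem follows. ∎

**Remark 3.** Nearly optimal policies, such as accurate actors, are also slow. Let Assumption 2 hold with $k=1$, and let $N(z(0))=\epsilon$ and $y(0)=O(\epsilon)$. Suppose that $J\le(1+\delta)V^*(x(0))$ with $\epsilon^{2/3}\le\delta\le1$. For a $\lambda$ that attains $N(z(0))$, (11) and Lemma 5 give $\mathcal D_\lambda(y)=O(\delta\epsilon+\epsilon\|y\|_\infty)$. Taking $h=\delta$ in (14) yields $\|y\|_\infty^2=O(\epsilon\sqrt\delta)$. By (23), halving $|z|$ then takes a time of at least $c\,\delta^{-1/2}$.

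**Remark 4.** The analysis of [1] assumes that $V^*$ is continuously differentiable. By (25), $V^*$ is not differentiable at the target in the examples below, as the obstruction in [6] suggests. The proofs above do not use the Hamilton–Jacobi–Bellman equation or any smoothness of $V^*$.

## V. Examples

The results are applied to the two models of [1]. Both reduce to a $2\times2$ block in which $S$ has eigenvalues $s_1^2,s_2^2$ and $\Omega(v,w)=\pm\beta(v_1w_2-v_2w_1)$, with $s_1,s_2,\beta>0$. For this block, (9) becomes

$$\mu_\lambda(\omega)=1-\frac{|\lambda|\beta}{\sqrt{(s_1+s_2)^2+(\omega-s_1s_2/\omega)^2}} .$$

Hence $k=1$, and

$$N(z)=\frac{s_1+s_2}{\beta}|z|,\quad\omega_0^2=s_1s_2,\quad\kappa=\frac{2}{(s_1+s_2)^2},\quad\tau^3=\frac{2}{\beta(s_1+s_2)|z_0|}. \tag{33}$$

### A. IBVS with Constant Depth

The model of [1] has four image points, six inputs and a constant inverse depth $\theta>0$. Write an image point as $p\in\mathbb C$, and put $\xi=u_1+iu_2$ and $\eta=u_5-iu_4$. Each point moves according to

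$$\dot p=\theta\xi+\eta+(-\theta u_3+iu_6)p+\operatorname{Re}(\bar\eta p)\,p .$$

Modulo fields of this form, the bracket of the fields for $u$ and $u'$ is $\frac\theta2(\xi\eta'-\xi'\eta)\bar p$. The input fields and their brackets thus span the eight-dimensional space of projective vector fields. A projective field that vanishes at four points, no three of them collinear, is zero. Assumptions 1 and 2 therefore hold at every such target, and parts (b) and (c) of Theorem 1 apply.

Now let the target be a square centered on the optical axis, with corners $p_j$ and $|p_j|=\ell$. Take $Q=qI_8$ and $R=\operatorname{diag}(r_1I_3,r_2I_3)$, the form of weights used in [1]. The vectors $(1)$, $(p_j)$, $(p_j^2)$ and $(\bar p_j)$ are orthogonal in $\mathbb C^4$, and the first three span the range of $g(0)$. Thus $z\in\mathbb C$ is $2\ell\sqrt q$ times the coefficient of the shear $(\bar p_j)$ in the error. For $y=R^{1/2}u$,

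$$y^TSy=q\big(|2\theta\xi+(2+\ell^2)\eta|^2+\ell^4|\eta|^2+4\ell^2(\theta^2u_3^2+u_6^2)\big).$$

Multiplying $(\xi,\eta)$ by $e^{i\phi}$ preserves this form and the control cost, and multiplies $\Omega$ by $e^{2i\phi}$. Hence $K$ is a disc. For real $\lambda$, the real and imaginary parts of $(\xi,\eta)$ give two blocks of the above type, while $u_3$ and $u_6$ decouple. Therefore (33) holds with

$$\beta=\frac{\ell\theta\sqrt q}{2\sqrt{r_1r_2}},\qquad s_1s_2=\frac{2q\theta\ell^2}{\sqrt{r_1r_2}},$$

$$(s_1+s_2)^2=q\left[\Big(\frac{2\theta}{\sqrt{r_1}}+\frac{\ell^2}{\sqrt{r_2}}\Big)^2+\frac{(2+\ell^2)^2}{r_2}\right].$$

The unit ball of $N$ is strictly convex, so all modes that are critical for one $\lambda$ have the same direction. Assumption 3 thus holds for every $\zeta$, and both (21) and Theorem 2 apply.

These conclusions concern the constant-depth model. A camera that views a rigid object has only six degrees of freedom. The two shear directions, and the slow oscillation that corrects them, are created by freezing the depth.

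### B. Wheeled Mobile Robot Regulation

The model is

$$\dot X=au_1\cos\varphi,\qquad\dot Y=au_1\sin\varphi,\qquad\dot\varphi=bu_2,$$

with $a,b>0$ and target $(0,0,\pi/2)$. It has step two, with $m=2$ and $d=1$. Hence (21) and Theorem 2 hold for all $Q>0$ and $R>0$. For $Q=\operatorname{diag}(q_1,q_2,q_3)$ and $R=\operatorname{diag}(r_1,r_2)$,

$$z=\sqrt{q_1}\,X,\qquad s_1=a\sqrt{q_2/r_1},\qquad s_2=b\sqrt{q_3/r_2},\qquad\beta=\frac{ab}2\sqrt{\frac{q_1}{r_1r_2}} .$$

The values in [1] are $a=1.5$, $b=1$, $Q=2I$ and $R=I$. For a lateral offset $X_0\to0$, with the other errors $O(X_0)$, they give

$$\omega_0=\sqrt3,\qquad\tau=\Big(\frac{4\sqrt2}{15|X_0|}\Big)^{1/3},\qquad V^*=\frac{10\sqrt2}3|X_0|+\big(c_*+o(1)\big)|X_0|^{5/3},$$

where $c_*=2(4\sqrt2/15)^{1/3}E_*$ lies between $2.71$ and $2.79$.

The optimal robot shuffles back and forth with an amplitude of order $|X_0|^{2/3}$, while its offset follows $X_0F_*(t/\tau)$. In this limit, an offset one thousand times smaller takes ten times longer to halve.

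## VI. Conclusion

For smooth drift-free systems of full column rank with a positive definite quadratic cost, one bracket outside the range of $g$ at the target prevents uniform exponential convergence of the optimal regulator. For step-two systems of contact order one, the worst-case error is exactly of order $t^{-2}$. Under the single-frequency condition, the optimal transient and the second term of the value are given by the Schrödinger–Poisson ground state. The exact exponent for contact order $k\ge2$ or for higher step, and the transient when several frequencies are critical, are not determined here.
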